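\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\Reg}{\textup{Regret}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\vn}{\textnormal{\textsf{LinUCB-VN}}}
\DeclareMathOperator{\Tr}{Tr}

\title{Linear bandits with vanishing noise:\\ a short proof of polylogarithmic regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lumbreras and Tomamichel that the algorithm \vn{} has regret $O(d^4\log^3 T)$ on the unit sphere when the noise vanishes at the optimal action. A one-step induction on the trace of the design matrix bounds the regret by a harmonic sum of normalized estimation errors, and these errors form a supermartingale. The bound on the expected regret therefore needs no concentration inequality and only a variance assumption on the noise. We also recover the high-probability theorem with its explicit constants. Both bounds improve by a factor $\sqrt d$, and in fixed dimension the expected regret is $O(\log^2 T)$.
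\end{abstract}

\section{Introduction}

\textbf{Background.} In a stochastic linear bandit a learner repeatedly picks a vector $a$ and earns $\langle\theta,a\rangle$ plus noise, without knowing $\theta$ (see, e.g., \citealp{LS20}). On the unit sphere, noise of constant size forces a regret of order $\sqrt T$ after $T$ rounds. \citet{LT24} showed that the regret becomes polylogarithmic if the subgaussian parameter of the noise obeys $\sigma^2\le 1-\langle\theta,a\rangle^2$. Their algorithm \vn{} has regret $O(d^4\log^3T)$, both in expectation and with high probability.

Their analysis rests on a theorem about the eigenvalues of the design matrix, which is also presented in the thesis of \citet{L25}. \citet{LTT24} combine that theorem with a median-of-means estimator to treat noise for which only the variance vanishes, as in measurements of a qubit, and \citet{LT26} extend the approach to pure quantum states in any dimension. A different route is taken by \citet{ZXJZ25}, whose online Newton method covers convex losses at the price of higher powers of $d$ and $\log T$.

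\smallskip\noindent
\textbf{The model and main result.} We keep the model and the algorithm of \citet{LT24} and replace the analysis. The result is the following, and its precise form is Theorem~\ref{th:regret}.

\begin{theorem}[main result, informal version]\label{th:informal}
For all $d,T\ge2$ and every unit vector $\theta$, \vn{} with parameters $\lambda_0=2$ and $\delta=1/T$ satisfies
\begin{align}
\EX[\Reg(T)]=O\big(d^{7/2}\log^2(T)\,\min\{d,\log T\}\big).
\end{align}
In particular, $\EX[\Reg(T)]=O(d^4\log^3T)$.
\end{theorem}

\noindent
\textbf{Technical ideas.} The original proof has three main parts. It shows $\lambda_{\min}(V_t)=\Omega(\sqrt{\lambda_{\max}(V_t)})$ for the design matrix $V_t$ by following the spectrum through three cases. It then bounds $\lambda_{\max}(V_t)$ from both sides by interpolating to continuous time and solving two differential inequalities. Finally, it runs a recursion on conditional probabilities to deal with a circularity: the confidence region is valid only if the weights are small enough, and the weights are known to be small enough only if the previous confidence region was valid.

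We replace these parts by two observations. The first is that the stronger relation $\lambda_{\min}(V_t)=\Omega(\sqrt{\Tr V_t})$ is easier to prove, because the increment of the trace is known exactly. The same increment gives the growth of $V_t$ directly. The second is that, in expectation, the circularity is a linear recursion. The product of weight and noise variance is at most the normalized estimation error $X_t$, and this is enough to make $X_t$ a supermartingale. There is then no failure event to control.

From \citet{LT24} we keep two elementary steps, which we prove again: the cancellation of cross terms in a symmetric pair of actions, and the triangle inequality through the normalized estimator. The only result we quote is Ville's inequality, and only for the high-probability bound.

\section{Notation and model}

Let $d\ge2$. We write $\|x\|$ for the Euclidean norm on $\mathbb R^d$, $\|x\|_M^2=\langle x,Mx\rangle$, and $M\succeq M'$ if $M-M'$ is positive semidefinite. We put $\Pi(x)=x/\|x\|$, with $\Pi(0)$ an arbitrary unit vector. No unit vector is closer to $x$ than $\Pi(x)$, so the triangle inequality gives
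\begin{align}\label{eq:proj}
\|\Pi(x)-u\|\le2\|x-u\|\qquad\text{whenever }\|u\|=1 .
\end{align}

A unit vector $\theta$ is fixed and unknown. In each round the learner plays a unit vector $a$ and observes $r_a=\langle\theta,a\rangle+\epsilon_a$. Here the subscript labels the play, so repeated actions have separate noise terms. Let
\begin{align}\label{eq:sigma}
\sigma_a^2:=1-\langle\theta,a\rangle^2\le 2-2\langle\theta,a\rangle=\|a-\theta\|^2 .
\end{align}
Given the information $\mathcal F$ available just before the reward is drawn, the noise has mean zero. We consider two assumptions:
\begin{align}
\EX[\epsilon_a^2\mid\mathcal F]&\le\sigma_a^2, \tag{V}\label{eq:V}\\
\EX[e^{\eta\epsilon_a}\mid\mathcal F]&\le e^{\eta^2\sigma_a^2/2}\quad\text{for all }\eta\in\mathbb R. \tag{SG}\label{eq:SG}
\end{align}
The model of \citet{LT24} is \eqref{eq:SG}, which implies \eqref{eq:V}. The regret $\Reg(T)$ is the sum of $1-\langle\theta,a\rangle=\frac12\|a-\theta\|^2$ over the first $T$ plays.

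\section{Weighted least squares estimator and its error}

Suppose that the learner plays in batches $t=0,1,\dots$. Batch $t$ consists of a finite list $A_t$ of actions and has a weight $\omega_t>0$, both determined by the history $\mathcal H_t$ preceding the batch. For $\lambda_0\ge2$ the design matrix and the estimator are
\begin{align}\label{eq:lse}
V_t=\lambda_0I+\sum_{j<t}\omega_j\sum_{a\in A_j}aa^\tp,
\qquad
\widetilde\theta_t=V_t^{-1}\sum_{j<t}\omega_j\sum_{a\in A_j}r_aa .
\end{align}
For $\delta\in(0,1]$ define
\begin{align}\label{eq:beta}
\ell_t=\log\frac{\det V_t}{\det V_0},
\qquad
\beta_t=\Big(\sqrt{\lambda_0}+\sqrt{2\log(1/\delta)+\ell_t}\Big)^2 .
\end{align}
Note that $\beta_t\ge\lambda_0\ge2$, and that $V_{t+1}$, $\ell_{t+1}$ and $\beta_{t+1}$ are determined by $\mathcal H_t$. We measure the estimation error and the weighted noise level by
\begin{align}
Z_t=\|\widetilde\theta_t-\theta\|_{V_t}^2,
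\qquad
\rho_t=\omega_t\max_{a\in A_t}\sigma_a^2 .
\end{align}
With $S_t=\sum_{j<t}\omega_j\sum_{a\in A_j}\epsilon_aa$ we have $Z_t=\|S_t-\lambda_0\theta\|^2_{V_t^{-1}}$, and in particular $Z_0=\lambda_0$.

The first lemma is a version of the classical least squares recursion (see \citealp{LW82}).

\begin{lemma}\label{lem:moment}
Under \eqref{eq:V}, $\ \EX[Z_{t+1}\mid\mathcal H_t]\le Z_t+\rho_t(\ell_{t+1}-\ell_t)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The noise terms of batch $t$ are martingale differences, so given $\mathcal H_t$ they are centered and uncorrelated. Since $V_{t+1}\succeq V_t$,
\begin{align*}
\EX[Z_{t+1}\mid\mathcal H_t]
&\le\|S_t-\lambda_0\theta\|^2_{V_{t+1}^{-1}}+\omega_t^2\sum_{a\in A_t}\sigma_a^2\|a\|^2_{V_{t+1}^{-1}}
\le Z_t+\rho_t\Tr\big(V_{t+1}^{-1}(V_{t+1}-V_t)\big).
\end{align*}
Now apply $1-x\le-\log x$ to the eigenvalues of $V_{t+1}^{-1}V_t$, which are positive.
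\end{proof}

The second lemma is not needed for Theorem~\ref{th:informal}. It is the confidence bound of \citet{APS11}, applied after discarding the noise of any batch whose weight is too large. Predictable truncations of this kind are standard (see, e.g., \citealp{ZGS21}).

\begin{lemma}\label{lem:conf}
Under \eqref{eq:SG}, with probability at least $1-\delta$ the following holds for all $t$: if $\rho_j\le1$ for every $j<t$, then $Z_t\le\beta_t$.
\end{lemma}

\begin{proof}
Let $S'_t$ be the sum $S_t$ restricted to the batches with $\rho_j\le1$, a condition determined by $\mathcal H_j$. In these batches $\omega_j^2\sigma_a^2\le\omega_j$. Hence, by \eqref{eq:SG}, $\exp\big(\langle x,S'_t\rangle-\frac12\|x\|^2_{V_t-V_0}\big)$ is a supermartingale for each $x\in\mathbb R^d$. So is its average over $x\sim\mathcal N(0,V_0^{-1})$, which equals $\exp\big(\frac12\|S'_t\|^2_{V_t^{-1}}-\frac12\ell_t\big)$.

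Ville's inequality \citep[Theorem~3.9]{LS20} says that a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$. Outside that event, $\|S'_t\|^2_{V_t^{-1}}\le2\log(1/\delta)+\ell_t$ for all $t$. If $\rho_j\le1$ for every $j<t$, then $S'_t=S_t$, and the claim follows from $\|\lambda_0\theta\|_{V_t^{-1}}\le\sqrt{\lambda_0}$.
\end{proof}

\section{The algorithm: \vn}

We recall the algorithm of \citet{LT24}, numbering the batches from zero. Its parameters are $\lambda_0\ge2$ and $\delta$. Write $\mu_t=\lambda_{\min}(V_t)$ and $L_t=\lambda_{\max}(V_t)$, and let $v_{t,1},\dots,v_{t,d}$ be orthonormal eigenvectors of $V_t$ in order of increasing eigenvalue. Batch $t$ is centered at $c_t=\Pi(\widetilde\theta_t)$ and consists of the $2(d-1)$ actions
\begin{align}\label{eq:actions}
A_t=\Big(\Pi\big(c_t\pm\mu_t^{-1/2}v_{t,i}\big)\Big)_{i=1}^{d-1}.
\end{align}
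The design matrix and the estimator are then updated by \eqref{eq:lse}, with weight
\begin{align}\label{eq:omega}
\omega_t=\frac{\sqrt{L_t}}{12\sqrt{d-1}\,\beta_t}\qquad(t\ge1).
\end{align}
For the first batch we allow any fixed $\omega_0\in(0,1]$, so that $\rho_0\le1$. This covers both conventions in \citet{LT24}, namely $\omega_0=1$ in the pseudo-code and formula \eqref{eq:omega} in the text. The initial center $c_0$ and the rule for choosing eigenvectors are fixed but arbitrary. A random $c_0$ is handled by conditioning on it.

\section{Actions and trace analysis of the design matrix}

Everything in this section holds for every realization of the rewards. We follow a single number, the rescaled root of the trace. A batch has $2(d-1)$ unit vectors, so
\begin{align}\label{eq:s}
s_t:=\sqrt{\frac{2\Tr V_t}{3(d-1)}}
\qquad\text{satisfies}\qquad
s_{t+1}^2=s_t^2+\tfrac43\,\omega_t .
\end{align}
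From $2d\le\Tr V_t\le dL_t$ we also get $1\le s_t^2\le\frac43L_t$.

\begin{lemma}\label{lem:trace}
For all $t\ge0$ we have $\mu_t\ge s_t$.
\end{lemma}

\begin{proof}
At the start, $s_0^2\le\frac43\lambda_0\le\lambda_0^2=\mu_0^2$. Assume $\mu_t\ge s_t$. The vectors normalized in \eqref{eq:actions} have squared length at most $(1+1/\sqrt2)^2<3$, and the cross terms of each pair cancel. Thus
\[
\sum_{a\in A_t}aa^\tp
\succeq\frac23\sum_{i<d}\Big(c_tc_t^\tp+\frac1{\mu_t}v_{t,i}v_{t,i}^\tp\Big),
\qquad\text{and so}\qquad
V_{t+1}\succeq V_t+\frac{2\omega_t}{3\mu_t}\sum_{i<d}v_{t,i}v_{t,i}^\tp .
\]
The last matrix is diagonal in the basis $(v_{t,i})$, which gives $\mu_{t+1}\ge\min\{\mu_t+\frac{2\omega_t}{3\mu_t},\,L_t\}$. Both entries are at least $s_{t+1}$. Indeed, $L_t\ge2$ and $\omega_t\le L_t^2/4$, so
\[
\Big(\mu_t+\frac{2\omega_t}{3\mu_t}\Big)^2\ge\mu_t^2+\frac43\omega_t\ge s_{t+1}^2
\qquad\text{and}\qquad
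L_t^2\ge\frac43L_t+\frac43\omega_t\ge s_{t+1}^2 .\qedhere
\]
\end{proof}

\noindent
\textbf{Note.} The proof applies to any unit centers $c_t$ and any weights $0\le\omega_t\le L_t^2/4$. It therefore also yields Theorem~3 of \citet{LT24}, whose hypotheses give $\omega_t\le C\sqrt{L_t}$ with $3C\le\lambda_0\le L_t$.

\medskip
For $t\ge1$, formula \eqref{eq:omega} reads $\omega_t^2=\frac{L_t}{\Tr V_t}\cdot\frac{s_t^2}{96\beta_t^2}$. The first factor lies in $[1/d,1]$, so
\begin{align}\label{eq:sandwich}
\frac{s_t}{10\sqrt d\,\beta_t}\le\omega_t\le\frac{s_t}{9\beta_t}\qquad(t\ge1).
\end{align}
Inserting these two bounds in \eqref{eq:s} shows that $s_t$ grows linearly, up to a logarithm.

\begin{lemma}\label{lem:growth}
Let $T=2(d-1)N$ with $N\in\mathbb N$, and put
\begin{align}\label{eq:B}
B=\bigg(\sqrt{\lambda_0}+\sqrt{2\log\frac1\delta+2d\log\Big(1+\frac{T}{12\sqrt{\lambda_0}}\Big)}\,\bigg)^2 .
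\end{align}
Then $\beta_t\le B$ and $s_t\ge\dfrac{t+1}{16\sqrt d\,B}$ for $1\le t<N$.
\end{lemma}

\begin{proof}
Let $q=\frac{d-1}{6\sqrt{\lambda_0}}$. The first batch gives
\[
\frac{s_1^2}{s_0^2}\le1+\frac{d-1}{\lambda_0}\le1+\frac{d-1}{\lambda_0}\cdot\frac{6\sqrt{\lambda_0}+d-1}{9}=(1+2q)^2 ,
\]
and each later batch gives $s_{t+1}-s_t\le\frac{2\omega_t}{3s_t}\le\frac1{6\lambda_0}\le qs_0$. Hence $s_t/s_0\le1+Nq$ for $t<N$. By the inequality of arithmetic and geometric means,
\begin{align}\label{eq:amgm}
\ell_t\le d\log\frac{\Tr V_t}{\Tr V_0}=2d\log\frac{s_t}{s_0},
\end{align}
and $\beta_t\le B$ follows because $Nq=T/(12\sqrt{\lambda_0})$.

Now let $h=1/(16\sqrt d\,B)\le1/32$. For $1\le t<N$, the lower bound in \eqref{eq:sandwich} and $s_t\ge1$ give $s_{t+1}^2\ge s_t^2+\frac{32}{15}hs_t\ge(s_t+h)^2$. As $s_1\ge2h$, we conclude that $s_t\ge(t+1)h$.
\end{proof}

\section{Regret analysis}

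We can now state and prove the precise form of the main result.

\begin{theorem}\label{th:regret}
Let $d\ge2$, $\lambda_0\ge2$, $\delta\in(0,1]$ and $T=2(d-1)N$ with $N\in\mathbb N$. With $B$ as in \eqref{eq:B}, put
\begin{align}
K=144(d-1)\sqrt d\,B^2,
\qquad
\gamma=\frac{\lambda_0+d}{\lambda_0+d+2\log(1/\delta)}\le1 .
\end{align}
For every unit vector $\theta$, \vn{} satisfies the following.
\begin{enumerate}
\item[(a)] Under \eqref{eq:V}, $\ \EX[\Reg(T)]\le4(d-1)+\gamma K\log N$.
\item[(b)] Under \eqref{eq:SG}, $\ \Reg(T)\le4(d-1)+K\log N$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We bound both the noise level and the regret by the normalized error
\[
X_t:=\frac{2(1+Z_t)}{3\beta_t}.
\]
Let $t\ge1$ and $a\in A_t$. The line spanned by $a$ passes within $\mu_t^{-1/2}$ of $c_t$, and $\langle a,c_t\rangle\ge0$. Hence $\|a-c_t\|^2=2(1-\langle a,c_t\rangle)\le2(1-\langle a,c_t\rangle^2)\le2/\mu_t$. By \eqref{eq:proj}, $\|c_t-\theta\|\le2\|\widetilde\theta_t-\theta\|\le2\sqrt{Z_t/\mu_t}$. The triangle inequality, Cauchy--Schwarz and Lemma~\ref{lem:trace} now give
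\begin{align}\label{eq:dist}
\|a-\theta\|^2\le\frac{(\sqrt2+2\sqrt{Z_t})^2}{\mu_t}\le\frac{6(1+Z_t)}{s_t}=\frac{9\beta_t}{s_t}X_t .
\end{align}
Combining \eqref{eq:dist} with \eqref{eq:sigma} and \eqref{eq:sandwich}, we obtain
\begin{align}\label{eq:rho}
\rho_t\le X_t\qquad(t\ge1).
\end{align}
Next we sum \eqref{eq:dist} over the plays and use Lemma~\ref{lem:growth}. Each play in batch $0$ costs at most $2$, so
\begin{align}\label{eq:path}
\Reg(T)\le4(d-1)+K\sum_{t=1}^{N-1}\frac{X_t}{t+1}.
\end{align}
Since $\sum_{t=1}^{N-1}\frac1{t+1}\le\log N$, it remains to bound $X_t$.

\smallskip\noindent
\textbf{Part (a).} Expanding the square in \eqref{eq:beta} shows that $0\le\ell_{t+1}-\ell_t\le\beta_{t+1}-\beta_t$. For $t\ge1$, Lemma~\ref{lem:moment} and \eqref{eq:rho} therefore give
\[
\beta_{t+1}\,\EX[X_{t+1}\mid\mathcal H_t]\le\beta_tX_t+\tfrac23X_t(\beta_{t+1}-\beta_t)\le\beta_{t+1}X_t .
\]
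So $(X_t)_{t\ge1}$ is a supermartingale. To bound its first term, use Lemma~\ref{lem:moment} with $Z_0=\lambda_0$ and $\rho_0\le1$. The number $\ell_1$ is deterministic, and $\ell_1\le d$ by \eqref{eq:amgm} because $\Tr V_1\le2\Tr V_0$. Thus, for all $t\ge1$,
\[
\EX[X_t]\le\EX[X_1]\le\frac{2(1+\lambda_0+\ell_1)}{3\beta_1}\le\frac{\lambda_0+\ell_1}{\lambda_0+\ell_1+2\log(1/\delta)}\le\gamma .
\]

\smallskip\noindent
\textbf{Part (b).} Work on the event of Lemma~\ref{lem:conf}, and let $t\ge1$. If $\rho_j\le1$ for all $j<t$, then $Z_t\le\beta_t$. Since $\beta_t\ge2$, this gives $X_t\le1$, and then $\rho_t\le1$ by \eqref{eq:rho}. Starting from $\rho_0\le1$, induction shows that $X_t\le1$ for all $t\ge1$.
\end{proof}

Theorem~\ref{th:informal} follows from part (a). If $T\le2(d-1)$, the regret is at most $4(d-1)$. Otherwise we complete the last batch, which at most doubles $T$ and cannot decrease the regret. For $\lambda_0=2$ and $\delta=1/T$ we then have $B=O(d\log T)$ and $\gamma\le\min\{1,d/\log T\}$.

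\medskip\noindent
\textbf{Note.} The explicit bound in Theorem~4 of \citet{LT24} is
\[
4(d-1)+\big(144d^2\beta_{T,\max}^2+24(d-1)^{3/2}\beta_{T,\max}\big)\log N ,
\]
where $\beta_{T,\max}$ is obtained from \eqref{eq:B} by replacing the leading $\sqrt{\lambda_0}$ with $\lambda_0$, and $1/\delta$ with $T/\delta$. We have $B\le\beta_{T,\max}$, whether the algorithm is run with $\delta$, as in their statement, or with $\delta/N$, as in their proof. So part (b) implies that theorem, and part (a) implies its corollary on the expected regret.

\medskip\noindent
\textbf{Note.} A reward in $\{-1,1\}$ with mean $\langle\theta,a\rangle$ satisfies \eqref{eq:V}. For $d=3$ this is the qubit problem of \citet{LTT24}. Part (a) shows that their expected regret $O(\log^2T)$ is already attained by \vn{}, without a median of means.

\section{Open problems}

\begin{itemize}
\item The same kind of second-moment recursion gives expected regret $O(d^2\log T)$ for a simpler policy (Appendix~\ref{ap:avg}). Does \vn{} attain this order if $\beta_t$ in \eqref{eq:omega} is replaced by a quantity that does not grow with $t$ or $T$?
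\item Under \eqref{eq:V} alone, Markov's inequality gives only a polynomial tail for the regret of \vn{}. Does a bound like part (b) hold when the rewards are also bounded?
\end{itemize}

\appendix

\section{Logarithmic minimax regret without a design matrix}\label{ap:avg}

This appendix is not used above. If one wants only the minimax expected regret, and not a statement about \vn{}, the argument becomes shorter still. The policy averages central differences in the manner of \citet{KW52}. Differences of symmetric pairs are also used by \citet{LT26} for the related problem of learning a pure state in $\mathbb C^d$, for which \citet[Section~10.30.23]{S26} reports regret of order $d^2\log T$.

In stage $n=1,2,\dots$ let $h_n=\sqrt{d/n}$ and $x_n=\frac1n\sum_{j<n}y_j$, where the vectors $y_j\in\mathbb R^d$ come from the earlier stages. For each standard basis vector $e_i$, put $u^\pm=x_n\pm h_ne_i$, play $\Pi(u^+)$ and $\Pi(u^-)$, and use the rewards $r^\pm$ to set
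\[
y_{n,i}=\frac{\|u^+\|\,r^+-\|u^-\|\,r^-}{2h_n}.
\]

\begin{proposition}
Under \eqref{eq:V}, this policy satisfies $\EX[\Reg(T)]\le8d^2(1+\log T)$ for all $T\ge1$.
\end{proposition}

\begin{proof}
If $r$ is the reward of $\Pi(u)$, then $\|u\|r$ has conditional mean $\langle\theta,u\rangle$ and conditional variance at most $\|u\|^2-\langle\theta,u\rangle^2\le\|u-\theta\|^2$. So the vectors $y_n-\theta$ are martingale differences, and
\[
\EX(y_{n,i}-\theta_i)^2\le\frac{D_n}{4h_n^2},
\qquad
D_n:=\EX\big[\|u^+-\theta\|^2+\|u^--\theta\|^2\big]=2\,\EX\|x_n-\theta\|^2+2h_n^2 .
\]
We claim that $D_n\le4h_n^2$. If this holds in all stages $j<n$, then
\[
\EX\|x_n-\theta\|^2=\frac1{n^2}\Big(1+\sum_{j<n}\EX\|y_j-\theta\|^2\Big)\le\frac{1+(n-1)d}{n^2}\le h_n^2 ,
\]
so it holds in stage $n$. By \eqref{eq:proj}, each of the $d$ pairs in stage $n$ has expected regret at most $2D_n\le8d/n$. Summing over the at most $T$ stages gives the result.
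\end{proof}

\end{document}
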